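# On When One Admissible Rule Forces A Minimal Complete Class

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: Admissible rule, Complete class, Lower boundary, Domination property, Harnack inequality, Weakly compact base.

**Abstract.** Suppose that a risk set is convex and closed, but perhaps unbounded from below. By the results of Chaganty (1986), if there are finitely many states, the existence of one admissible rule makes the admissible rules a minimal complete class. We determine how far this extends when the risk functions lie in a quasi-complete locally convex space ordered by a closed pointed convex cone $K$. It holds for all closed convex risk sets if and only if every closed convex subset of $K$ without a half-line is weakly compact. For every other cone we construct an unbounded closed convex risk set with exactly one admissible point, and that point improves on no other. In a Fréchet space the condition says that $K$ has a weakly compact base. In a pointwise closed space of functions on a countable parameter space it is a Harnack inequality, and countability cannot be dropped. We also treat prediction without data in a symmetric unimodal location-scale family, under mild regularity conditions. There the theorem holds for all pointwise closed risk sets exactly when the density is doubling. Thus it is true for the Cauchy family and false for the normal family.

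## 1. Introduction and Definitions.

Let $\Omega$ be a parameter space, $D$ a class of randomized decision rules and $R$ a real valued risk function. The risk set $S=\{R(\cdot,\delta):\delta\in D\}$ is convex. For finite $\Omega$, the theorems in Chapter 2 of Ferguson (1967) require $S$ to be bounded from below. Chaganty (1986) observed that one lower boundary point is enough. If the points below some given point formed an unbounded set, the closure of $S$ would contain a descending half-line, and this half-line could be moved to start at the lower boundary point. We ask for which spaces of risk functions his conclusions survive.

Throughout, $X$ is a real Hausdorff locally convex space which is *quasi-complete*, that is, its closed bounded sets are complete. Examples are Banach spaces, Fréchet spaces and closed subspaces of $\mathbb R^\Omega$ with pointwise convergence. We fix a closed convex cone $K\ne\{0\}$ with $K\cap(-K)=\{0\}$. We write $x\le y$ if $y-x\in K$, and $x<y$ if also $x\neq y$. The dual of $X$ is $X^*$, and
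$$K^*=\{h\in X^*:h\ge 0\text{ on }K\}.$$
By separation, each nonzero $k\in K$ has $h(k)>0$ for some $h\in K^*$.

In statistics $X$ consists of functions on $\Omega$, and $K$ consists of the nonnegative ones. Every pair $(X,K)$ can be viewed in this way by taking $\Omega=K^*$. We identify a rule with its risk function and allow any nonempty convex subset of $X$ as a risk set. The first two definitions follow Ferguson (1967).

**Definition 1.1.** The lower quantant at $x$ is $Q_x=x-K$. The lower boundary of a convex set $S$ is
$$LB(S)=\{x:Q_x\cap\overline S=\{x\}\}.$$
The set $S$ is *closed from below* if $LB(S)\subseteq S$, and *bounded from above* if $S\subseteq Q_b$ for some $b$. The word *bounded* by itself refers to the topology.

**Definition 1.2.** A point $x$ is *admissible* in $S$ if $Q_x\cap S=\{x\}$. A set $C\subseteq S$ is a *complete class* if for each $x\in S\setminus C$ there is a $y\in C$ with $y<x$. It is *minimal complete* if no proper subset of it is complete.

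A minimal complete class exists exactly when the admissible points form a complete class, and it then consists of these points (Ferguson (1967), Section 2.1). Our answer is given in terms of the following condition.

**Definition 1.3.** A closed convex cone has *property (H)* if each of its closed convex subsets that contains no half-line is weakly compact. The cone $K$ has a *weakly compact base* if some $g\in X^*$ is strictly positive on $K\setminus\{0\}$ and $\{k\in K:g(k)=1\}$ is weakly compact.

Lemma 2.1 of Chaganty (1986) extracts a limiting direction from an unbounded sequence. The next definition describes sequences that have no such direction.

**Definition 1.4.** For a sequence $\{u_n\}$ in $K$, let $C_N$ be the closed convex cone generated by $\{u_n:n\ge N\}$. The sequence is *escaping* if $\inf_n g(u_n)>0$ for some $g\in X^*$, and
$$\bigcap_{N\ge1}C_N=\{0\}.\tag{1.1}$$

Condition (1.1) is preserved when we pass to a subsequence or multiply the terms by positive numbers.

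We shall use without comment that closed convex sets are weakly closed and that weakly bounded sets are bounded. We also need three known results. The first follows by taking limits in $(1-st_\alpha)z+st_\alpha x_\alpha$, as in (2.8) of Chaganty (1986).

**Lemma 1.5.** *Let $C$ be closed and convex. Suppose that $x_\alpha\in C$, $t_\alpha\geq 0$, $t_\alpha\to0$ and $t_\alpha x_\alpha\to d$ weakly. Then $z+sd\in C$ for all $z\in C$ and $s\ge0$. This applies in particular to the direction $d$ of any half-line in $C$. Consequently $K$ contains no line.*

**Theorem 1.6** (Grothendieck (1952); see Schaefer (1971), IV.11.2). *Let $B\subseteq X$ be bounded but not relatively weakly compact. Then there are $v_n\in B$ and an equicontinuous sequence $\{f_m\}$ in $X^*$ such that $\lim_m\lim_n f_m(v_n)$ and $\lim_n\lim_m f_m(v_n)$ exist and are different.*

**Theorem 1.7** (Bishop and Phelps (1963)). *Let $G$ be a nonempty closed convex subset of a Banach space. Every continuous linear functional that is bounded below on $G$ is a norm limit of continuous linear functionals that attain their infimum on $G$.*

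In vector optimization, completeness of the admissible points is called the domination property. It was studied in finite dimensions by Benson (1983) and Henig (1986). For infinite dimensions, sufficient conditions for it or for the existence of admissible points are in Borwein (1983), Luc (1990) and Ha (1994). The sufficiency parts of our theorems are standard compactness and recession arguments of the kind used there and in Dieudonné (1966).

Particular problems without a minimal complete class are also known; see Proposition 2 of Clerico (2024) for a recent one. Our contribution is the converse direction: a counterexample with an admissible point for *every* cone without (H), and the exact criteria that follow from it. We have not found these in the literature. We do not treat the assertions that admissible rules are Bayes or that least favorable priors exist.

## 2. Main Theorems.

All our counterexamples are built from one distinguished rule and a sequence of steadily improving rules. The first lemma shows that, when the improvements form an escaping sequence, closing the convex hull creates no new admissible point.

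**Lemma 2.1.** *Let $\{u_n\}$ be escaping and let $w\in X\setminus K$. Put*
$$r_0=0,\qquad r_n=w-(u_1+\cdots+u_n)\quad(n\ge1),\qquad S=\overline{\operatorname{conv}}\{r_n:n\ge0\}.\tag{2.1}$$
*Then $S$ is unbounded. Every nonzero $x\in S$ is inadmissible and lies outside $K$. Moreover, for such $x$ there are numbers $1\ge t_1\ge t_2\ge\cdots\ge0$, with $t_1>0$ and $\sum t_j<\infty$, for which the following hold.*

*(i) $x\le t_1w-\sum_{j\le N}t_ju_j$ for all $N\ge0$. If $\sum t_ju_j$ converges, then $x=t_1w-\sum t_ju_j$.*

*(ii) $h(x)\ge t_1\,[h(w)-\sum h(u_j)]$ for every $h\in K^*$ with $\sum h(u_j)<\infty$.*

**Proof.** Take $g$ as in Definition 1.4. Then $g(r_n)\to-\infty$, so $S$ is unbounded.

Write $x$ as the limit of a net of finite convex combinations
$$x^\alpha=\sum_{n\ge0}\lambda_n^\alpha r_n=t_1^\alpha w-\sum_{j\ge1}t_j^\alpha u_j,\qquad t_j^\alpha=\sum_{n\ge j}\lambda_n^\alpha .\tag{2.2}$$
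By Tychonoff's theorem we may assume that $t_j^\alpha\to t_j$ for each $j$. Since $t_j^\alpha\le t_1^\alpha$, (2.2) gives (ii). It also gives
$$y_N:=t_1w-x-\sum_{j<N}t_ju_j=\lim_\alpha\sum_{j\ge N}t_j^\alpha u_j\in C_N .\tag{2.3}$$
As $C_N\subseteq K$, the inequality in (i) follows. If $\sum t_ju_j$ converges, then $y_N$ converges to a point of every $C_M$. This point is $0$ by (1.1), which proves (i).

If $t_1$ were $0$, (i) would give $x=0$. Hence $t_1>0$. Since $x\le t_1w$ and $w\notin K$, we have $x\notin K$. From $g(y_N)\ge0$ we get $\sum t_jg(u_j)<\infty$, and so $\sum t_j<\infty$.

It follows that $t_n-t_{n+1}=2\epsilon>0$ for some $n\ge1$. Eventually $\lambda_n^\alpha>\epsilon$, and we can move mass $\epsilon$ from $r_n$ to $r_{n+1}$ in (2.2). In the limit $x-\epsilon u_{n+1}\in S$. Thus $x$ is inadmissible. ∎

It remains to choose $\{u_n\}$ and $w$ so that $0$ is admissible. For this we need a positive functional that is small on the $u_n$. The next two lemmas supply one, according to the way in which (H) fails.

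**Lemma 2.2.** *Suppose that (H) fails for $K$, but that every bounded subset of $K$ is relatively weakly compact. Then for each $h\in K^*$ there is an escaping sequence with $\sum h(u_n)\le1/2$.*

**Proof.** There is an unbounded closed convex set $A\subseteq K$ without a half-line. Choose $g\in X^*$ and $a_n\in A$ with $g(a_n)\ge n$, and let $v_n=a_n/g(a_n)$.

Every finite nonnegative combination of $\{v_n:n\ge N\}$ has the form $ta$ with $t\ge0$, $a\in A$ and $g(a)\ge N$. Hence a point $y$ in all the cones $C_N$ of this sequence is the limit of a net $t_\alpha a_\alpha$ with $g(a_\alpha)\to\infty$. Since $t_\alpha g(a_\alpha)\to g(y)$, we have $t_\alpha\to0$. By Lemma 1.5, $y=0$. So $\{v_n\}$ is escaping.

*Case 1:* $\liminf h(v_n)=0$. A subsequence of $\{v_n\}$ will do.

*Case 2:* $\liminf h(v_n)>0$. For large $n$ put $v_n'=v_n/h(v_n)$. A weak cluster point of $\{v_n'\}$ would be $0$ by (1.1), which is impossible because $h(v_n')=1$. By hypothesis, $\{v'_n\}$ is therefore unbounded. Along a subsequence, $0<g'(v'_n)\to\infty$ for some $g'\in X^*$. The vectors $v_n'/g'(v_n')$ form an escaping sequence on which $h$ tends to $0$, and a further subsequence will do. ∎

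In the remaining case we work in $\ell^1$. Its role is suggested by Theorem 4.5 of Casini, Miglierina, Polyrakis and Xanthos (2013), according to which such a cone in a Banach space contains a copy of the positive cone of $\ell^1$. The functionals in the proof form a triangular system of the kind used by James (1964).

**Lemma 2.3.** *Suppose that some bounded subset of $K$ is not relatively weakly compact. Then there exist*

- *a continuous linear map $T:\ell^1\to X$ with range in $K-K$,*
- *a nonzero $\eta\in\ell^\infty=(\ell^1)^*$ such that $\eta(z)\ge0$ whenever $Tz\in K$, and*
- *a bounded sequence $\{z_n\}$ in $\ell^1$ such that $\{Tz_n\}$ is escaping and $\sum\eta(z_n)\le1/2$.*

**Proof.** Take a bounded sequence $\{v_n\}$ in $K$ and functionals $\{f_m\}$ from Theorem 1.6. Subtract from each $f_m$ one fixed weak* cluster point of $\{f_m\}$, and divide by the difference of the two iterated limits. The new functionals are still equicontinuous, and
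$$\lim_m f_m(v_n)=0\ \text{ for each }n,\qquad \lim_m\lim_nf_m(v_n)=1.\tag{2.4}$$
After discarding finitely many terms we have $v_1\ne0$.

Let $e_n$ be the unit vectors of $\ell^1$, and define $T(\sum c_ne_n)=\sum c_nv_n$. The series converges by quasi-completeness, and $T$ is continuous. Splitting $\{c_n\}$ into positive and negative parts shows that the range of $T$ lies in $K-K$.

The convex cone $P=T^{-1}(K)$ contains every $e_n$. Let
$$P^*=\{\psi\in\ell^\infty:\psi\ge0\text{ on }P\},\qquad G=\{\psi\in P^*:\psi(e_1)=1\}.$$
The set $G$ is closed and convex. It is nonempty, since it contains $h\circ T$ whenever $h\in K^*$ and $h(v_1)=1$. Put $\phi_m=f_m\circ T$ and $M=\sup_m\|\phi_m\|$, so that $0<M<\infty$.

Let $L(\psi)$ be the limit of $\psi(e_n)$ along a fixed free ultrafilter. Then $L\in(\ell^\infty)^*$ and $L\ge0$ on $G$. By Theorem 1.7, some $L'$ with $\|L'-L\|<1/(4M)$ attains its infimum $c$ over $G$ at a point $\eta\in G$. Define
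$$\zeta(\psi)=L'(\psi)-c\,\psi(e_1).$$
Then $\zeta(\eta)=0$ and $\zeta\ge0$ on $G$. If $\psi\in P^*$, then $\psi+\eta$ is a positive multiple of a point of $G$. Hence $\zeta\ge0$ on $P^*$. By (2.4), $\liminf_m\zeta(\phi_m)\ge3/4$. We discard finitely many $f_m$ so that $\zeta(\phi_m)>1/2$ for all $m$.

Let $\rho=\|\zeta\|>0$ and $P_\rho=\{z\in P:\|z\|\le\rho\}$. We claim that $\zeta$ lies in the weak* closure of $P_\rho$ in $(\ell^\infty)^*$. Otherwise some $\psi\in\ell^\infty$ satisfies
$$\zeta(\psi)>\beta:=\sup_{P_\rho}\psi\ge0 .$$
Since $\psi(z)\le(\beta/\rho)\|z\|$ on $P$, the function
$$y\mapsto\inf_{z\in P}\{(\beta/\rho)\|y+z\|-\psi(z)\}$$
is finite and sublinear on $\ell^1$. By the Hahn–Banach theorem it has a linear minorant $\psi'$. Taking $z=0$ gives $\|\psi'\|\le\beta/\rho$, and taking $y=-z$ gives $\psi'-\psi\in P^*$. Thus $\zeta(\psi)\le\zeta(\psi')\le\beta$, a contradiction.

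By the claim we can choose $z_n\in P_\rho$ with
$$\eta(z_n)<2^{-n-1},\qquad \phi_m(z_n)>1/2\quad\text{for }m\le n.\tag{2.5}$$
The sequence $u_n=Tz_n$ is bounded, lies in $K$, and has $f_1(u_n)>1/2$.

To check (1.1), let $y\in\bigcap C_N$. Let $\nu$ be a continuous seminorm and put $c_\nu=\sup_n\nu(u_n)$. By (2.5), $\nu\le2c_\nu f_m$ on $C_m$. Hence $\nu(y)\le2c_\nu f_m(y)$ for all $m$. But $y$ lies in the closed span of $\{v_n\}$, where $f_m\to0$ pointwise by (2.4) and equicontinuity. So $\nu(y)=0$, and therefore $y=0$. ∎

We can now give the general counterexample.

**Theorem 2.4.** *Suppose that $K$ does not have property (H). Then there is a sequence $r_1>r_2>\cdots$ such that $S=\overline{\operatorname{conv}}\{0,r_1,r_2,\ldots\}$ has the following properties. It is bounded from above but unbounded. Its only admissible point is $0$. It contains no point $x>0$.*

**Proof.** We use the set (2.1). Note that the span of an escaping sequence has dimension at least two, since its terms are nonzero and satisfy (1.1).

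*Case 1: Every bounded subset of $K$ is relatively weakly compact.* Take $h\in K^*$ not identically zero on $K$, and take $\{u_n\}$ from Lemma 2.2. The set $\{w\in K-K:h(w)=1\}$ contains a line, so it contains a point $w\notin K$. By Lemma 2.1(ii), $h(x)\ge t_1/2>0$ for every nonzero $x\in S$. Hence $0$ is admissible.

*Case 2: Some bounded subset of $K$ is not relatively weakly compact.* Take $T,\eta,z_n$ from Lemma 2.3 and put $u_n=Tz_n$. Since $T$ has rank at least two, the set $\{T\xi:\eta(\xi)=1\}$ contains a line. So it contains a point $w=T\xi\notin K$. For nonzero $x\in S$, the series $\sum t_jz_j$ converges in $\ell^1$, and Lemma 2.1(i) gives
$$x=Tz,\qquad z=t_1\xi-\sum t_jz_j,\qquad \eta(z)\ge t_1/2>0 .$$
If $x\le0$, then $T(-z)\in K$ and $\eta(z)\le0$, which is false. Hence $0$ is admissible.

In both cases $w=b-k$ for some $b,k\in K$. Thus $Q_b$ contains every $r_n$, including $r_0=0$, and so contains $S$. The other assertions are part of Lemma 2.1. ∎

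The next theorem is our main result. Statements (b) and (c) correspond to Lemmas 2.5 and 2.2 of Chaganty (1986), and (d) is the complete class theorem. For the minimax statement (e), fix a nonzero $k_0\in K$ and put
$$m(x)=\inf\{c\in\mathbb R:x\le ck_0\},$$
with $\inf\emptyset=\infty$. Since $-k_0\notin K$, we have $m(x)>-\infty$. If $k_0$ is the constant function $1$, then $m(x)$ is the supremum of the risk.

**Theorem 2.5.** *The following statements are equivalent, where $S$ ranges over the convex subsets of $X$ with $LB(S)\neq\emptyset$.*

*(a) $K$ has property (H).*

*(b) For every $S$ and every $x\in X$, the set $Q_x\cap\overline S$ is weakly compact.*

*(c) Every $S$ that is bounded from above is bounded.*

*(d) Every $S$ that is closed from below has a minimal complete class.*

*(e) If $S$ is closed from below and $\inf_S m<\infty$, the infimum is attained at an admissible point.*

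*The equivalence remains true if only closed sets $S$ are allowed.*

**Proof.** Assume (a). The set $A=x-(Q_x\cap\overline S)$ is a closed convex subset of $K$. Suppose it contains a half-line with direction $d\neq0$. By Lemma 1.5, $d\in K$, and $z-d\in\overline S$ for every $z\in\overline S$. This is impossible for $z\in LB(S)$. So $A$ is weakly compact, which proves (b). Clearly (b) implies (c).

Assume (b), and let $x\in\overline S$. Lower quantants are weakly closed, so by compactness every chain in $Q_x\cap\overline S$ has a lower bound in that set. Zorn's lemma gives a minimal element. Therefore
$$Q_x\cap LB(S)\neq\emptyset\qquad\text{for all }x\in\overline S.\tag{2.6}$$
If $S$ is closed from below, the points of $LB(S)$ are admissible, and (d) follows.

For (e), the sets $Q_{ck_0}\cap\overline S$ with $c>\inf_Sm$ are nonempty, weakly compact and nested. Let $x$ be a common point. By (2.6) there is an admissible $y\le x$, and $m(y)\le\inf_Sm$.

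Finally suppose that (a) fails, and let $S$ be the closed set of Theorem 2.4. It has $LB(S)=\{0\}$ and violates (b), (c) and (d). The translate $S-r_1$ violates (e). Indeed it contains $0$, where $m=0$. Its only admissible point is $-r_1$, and $m(-r_1)>0$ because $r_1\notin K$ and $K$ is closed. ∎

We next put (H) in a form that is easier to test. The following diagonal construction is also used in Section 3.

**Lemma 2.6.** *Let $K_0\subseteq K$ be a convex cone. Let $q_1\le q_2\le\cdots$ be continuous seminorms, and let $g_j\in X^*$ satisfy $|g_j|\le q_{j+1}$. Suppose that for each $j\ge1$ there is a sequence in $K_0$ along which $q_j\to0$ and $g_j\to\infty$. Then there are $u_n\in K_0$ with $g_1(u_n)=1$ and $q_1(u_n)<1/n$, such that every $q_j$ vanishes on $\bigcap C_N$.*

**Proof.** Fix $n$. We construct $u\in K_0$ with
$$g_j(u)>n\,q_j(u),\qquad 1\le j\le n.\tag{2.7}$$
Start with $u=0$, and suppose that the inequalities with indices below $j$ hold. Add to $u$ a term $k$ far along the $j$th sequence. For $i<j$, both $q_i(k)$ and $|g_i(k)|$ are at most $q_j(k)$, so the earlier strict inequalities persist. The $j$th inequality becomes true, because $g_j(u+k)\to\infty$ while $q_j(u+k)$ stays bounded.

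After $n$ steps let $u_n=u/g_1(u)$. By (2.7), $q_1(u_n)<1/n$, and $g_j\ge Nq_j$ on $C_N$ for $N\ge j$. Letting $N\to\infty$ gives the last assertion. ∎

**Theorem 2.7.** *A cone with a weakly compact base has property (H). The converse holds if $X$ is a Fréchet space, or if countably many members of $X^*$ separate the points of $X$.*

**Proof.** Let $B=\{k\in K:g(k)=1\}$ be a weakly compact base. Let $A\subseteq K$ be closed and convex, without a half-line. If $a_n\in A$ and $g(a_n)\to\infty$, then $a_n/g(a_n)$ has a weak cluster point in $B$, and Lemma 1.5 gives a half-line in $A$. So $g\le c$ on $A$ for some $c>0$. Hence $A$ is a weakly closed subset of the weakly compact set $[0,c]B$.

For the converse assume (H). By a *weak seminorm* we mean the maximum of finitely many functions $|f|$ with $f\in X^*$.

*Case 1: For some weak seminorm $q$, the set $\{k\in K:q(k)\le1\}$ is bounded.* Here we follow Klee (1955). The set is weakly compact by (H), and $q>0$ on $K\setminus\{0\}$. The weakly compact set $\{k\in K:q(k)=1\}$ is covered by finitely many sets $\{h>0\}$ with $h\in K^*$. The sum $g$ of these functionals satisfies $g\ge\epsilon q$ on $K$ for some $\epsilon>0$. So $g$ defines a weakly compact base.

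*Case 2: There is no such $q$.* We show that this contradicts (H). For each weak seminorm $q$, some $g\in X^*$ is unbounded above on $\{k\in K:q(k)\le1\}$. After rescaling we obtain a sequence in $K$ along which $q\to0$ and $g\to\infty$.

Let $q_1=0$. Given $q_j$, choose such a functional $g_j$ and such a sequence $\{k_{ji}:i\ge1\}$. Choose also a sequence $F_j$ in $X^*$, as specified below. Let $q_{j+1}$ be the maximum of $q_j$, $|g_j|$ and the absolute values of the first $j$ members of each of $F_1,\ldots,F_j$.

We choose the $F_j$ so that their union separates the points of the closed span $Y$ of all the $k_{ji}$. If a countable subset of $X^*$ separates points, let each $F_j$ enumerate it. If $X$ is a Fréchet space with defining seminorms $\nu_1,\nu_2,\ldots$, let $D_j$ be the set of rational linear combinations of the $k_{li}$ with $l\le j$. For each $y'\in D_j$ and each $r$, put into $F_j$ a functional $f$ with $|f|\le\nu_r$ and $f(y')=\nu_r(y')$. If all these functionals vanish at $y\in Y$, then $\nu_r(y')\le\nu_r(y'-y)$ for all $y'\in\bigcup D_j$. Letting $y'\to y$ gives $y=0$.

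Apply Lemma 2.6 to the convex cone generated by the $k_{ji}$. The resulting sequence $\{u_n\}$ lies in $Y$, so it is escaping. The set $A=\overline{\operatorname{conv}}\{nu_n:n\ge1\}\subseteq K$ is unbounded. For each $N$ it lies in the sum of $C_N$ and a compact set. So the direction of a half-line in $A$ would lie in every $C_N$. By (1.1) there is no such half-line, contrary to (H). ∎

Theorem 2.6 of Chaganty (1986) identifies the admissible points with the lower boundary. Its range turns out to be slightly wider than that of the complete class theorem. We say that $K$ has *property (L)* if, for every convex $S$ with $\emptyset\ne LB(S)\subseteq S$, all admissible points of $S$ belong to $LB(S)$.

**Theorem 2.8.** *Assume in addition that $X$ is a Baire space, as every Fréchet space is.*

*(i) If $K$ has empty interior, then (L) holds if and only if $K$ has property (H).*

*(ii) If $K$ has nonempty interior, then (L) holds if and only if $K\cap\ker h$ has property (H) for every nonzero $h\in K^*$.*

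**Proof.** We begin with sufficiency. Let $x$ be admissible. As in Theorem 2.5, the set $A=x-(Q_x\cap\overline S)$ contains no half-line. If $A$ is weakly compact, the argument for (2.6) gives $y\le x$ with $y\in LB(S)\subseteq S$, and then $y=x$. This settles (i).

In (ii), separate $S$ from $x-\operatorname{int}K$. This gives a nonzero $h\in K^*$ with $h\ge h(x)$ on $\overline S$. Thus $A\subseteq K\cap\ker h$, and $A$ is again weakly compact.

For necessity let $F=K$ in (i) and $F=K\cap\ker h$ in (ii), and suppose that $F$ fails (H). Apply Theorem 2.4 to $F$, and write $U=\operatorname{conv}\{0,r_1,r_2,\ldots\}$. Let $b\in F$ be an upper bound of $\overline U$ for the order of $F$. Then $\overline U\subseteq F-F$, so $F$ and $K$ induce the same order on $\overline U$.

We find a vector $v$ such that, for all $s>0$,
$$x+sv\not\le r_1\quad(x\in U),\qquad x+sv\not\le0\quad(x\in\overline U).\tag{2.8}$$
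In (ii), any $v$ with $h(v)>0$ will do. In (i), if $K-K\ne X$, any $v\notin K-K$ will do.

There remains (i) with $K-K=X$. The sets $Q_{j(b+r_1-r_n)}$, $j,n\ge1$, are closed and have empty interior. By Baire's theorem some $v$ lies in none of them. Replacing $v$ by a larger vector, we may assume that $v>0$. Each $x\in U$ satisfies $r_1-x\le b+r_1-r_n$ for some $n$, which gives the first part of (2.8). The second part holds because no point of $\overline U$ is less than $0$.

Now consider the convex set
$$S=\{tr_1:0\le t\le1\}\ \cup\ \{x+sv:x\in U,\ 0<s\le1\}.$$
Its closure is $\overline U+[0,1]v$. By (2.8), $0\in LB(S)$. Every nonzero point of $\overline U$ can be improved within $\overline U$, so $LB(S)\subseteq[0,1]v\subseteq S$. The point $r_1$ is admissible in $S$, by (2.8) and because $r_1\notin K$. But $r_2\in\overline S$ and $r_2<r_1$. Thus (L) fails. ∎

## 3. Applications and Examples.

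We first show what the criterion means for countably many states.

**Corollary 3.1.** *Let $\Omega$ be countable, let $X$ be a closed subspace of $\mathbb R^\Omega$, and let $K\neq\{0\}$ be the cone of nonnegative functions in $X$. The statements of Theorem 2.5 hold if and only if there are a finite set $\Omega_0\subseteq\Omega$ and constants $c_\theta$ for which the Harnack inequality*
$$k(\theta)\le c_\theta\sum_{\tau\in\Omega_0}k(\tau),\qquad k\in K,\ \theta\in\Omega,\tag{3.1}$$
*is satisfied.*

**Proof.** The space $X$ is a Fréchet space, so Theorem 2.7 applies. Under (3.1), the functional $g(k)=\sum_{\tau\in\Omega_0}k(\tau)$ defines a base which is compact by Tychonoff's theorem.

Conversely, let $g$ define a weakly compact base. Each evaluation is bounded on the base, so $k(\theta)\le c'_\theta g(k)$ on $K$. By continuity, $|g(x)|\le c\sum_{\tau\in\Omega_0}|x(\tau)|$ for some $c$ and some finite $\Omega_0$. This gives (3.1). ∎

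For finite $\Omega$ we may take $\Omega_0=\Omega$, which is Chaganty's case. The next example shows that the corollary is false for $\aleph_1$ states. So the converse in Theorem 2.7 needs some countability assumption.

**Example 3.2.** Let $\Omega=\{(\alpha,\beta):\alpha<\beta<\omega_1\}$, where $\omega_1$ is the first uncountable ordinal. Let $X$ be the closed subspace of $\mathbb R^\Omega$ defined by
$$x(\alpha,\gamma)=x(\alpha,\beta)+x(\beta,\gamma),\qquad\alpha<\beta<\gamma.$$
Its members are the functions $x(\alpha,\beta)=f(\beta)-f(\alpha)$, and $K$ corresponds to nondecreasing $f$. Inequality (3.1) fails: given $\Omega_0$, take for $f$ the indicator of $[\gamma,\omega_1)$, with $\gamma$ beyond all ordinals that occur in $\Omega_0$.

Nevertheless (H) holds. For $\gamma>0$, let $K_\gamma$ be the closed subcone where $f$ is constant on $[\gamma,\omega_1)$. It has a compact base, since its members satisfy $0\le x(\alpha,\beta)\le x(0,\gamma)$. A nondecreasing real function on $\omega_1$ is eventually constant, so every sequence in $K$ lies in some $K_\gamma$.

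Let $A\subseteq K$ be closed and convex, without a half-line. By Theorem 2.7, each $A\cap K_\gamma$ is compact. Hence every sequence in $A$ is bounded. So $A$ is bounded and closed in $\mathbb R^\Omega$, and is therefore compact.

**Example 3.3.** Let $X$ be a Fréchet space of functions on $\Omega$ with continuous evaluations and the pointwise order. Suppose that $K$ contains infinitely many nonzero functions with disjoint supports. However they are scaled, their only possible weak cluster point is $0$. So $K$ has no weakly compact base. All statements of Theorem 2.5 therefore fail in $\mathbb R^{\mathbb N}$, $c_0$, $\ell^p$ for $1\le p\le\infty$, and $C[0,1]$.

**Example 3.4.** Let $E$ be a Banach space, $X=\mathbb R\times E$ and $K=\{(t,x):\|x\|\le t\}$. Property (H) is equivalent to weak compactness of the unit ball of $E$. Thus the complete class theorem holds for this cone exactly when $E$ is reflexive.

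If $E$ is strictly convex, each cone $K\cap\ker h$ in Theorem 2.8(ii) is $\{0\}$ or a half-line. For a strictly convex nonreflexive $E$, therefore, Chaganty's Theorem 2.6 remains true while the complete class theorem is false.

We end with a criterion stated in terms of the statistical model alone. Let $p$ be a probability density on $\mathbb R$. For $\theta=(\mu,\sigma)$ in $\Omega=\mathbb R\times(0,\infty)$, put $p_\theta(y)=\sigma^{-1}p((y-\mu)/\sigma)$.

In a *prediction problem without data* the statistician chooses an action $a$, a variable $Y$ is drawn from $p_\theta$, and the loss is $\ell(a,Y)$. We allow those randomized rules whose loss is integrable under every $\theta$. Their risk functions lie in
$$V=\Big\{Ef:\ \int|f|\,p_\theta<\infty\text{ for all }\theta\Big\},\qquad (Ef)(\theta)=\int f\,p_\theta .$$

**Theorem 3.5.** *Let $p$ be bounded, even and nonincreasing on $[0,\infty)$, and let $yp(y)$ be nonincreasing for $y\ge y_0>0$. Order $V$ pointwise. The following statements are equivalent.*

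*(a) Every convex $S\subseteq V$ that is closed in $\mathbb R^\Omega$ and has an admissible point has a minimal complete class.*

*(b) The density is doubling: there is a constant $C$ with $p(y)\le Cp(2y)$ for all $y$.*

*If (b) fails, then (a) fails for the risk set of a prediction problem with countably many actions and exactly one admissible risk function.*

**Proof.** Put $\theta_0=(0,1)$. Given $\theta$, choose an integer $j=j(\theta)\ge0$ with $2^j\ge2\sigma$ and $p(2^{1-j}\mu)>0$. For some constant $c_\theta$,
$$p_\theta(y)\le c_\theta\,p(2^{-j}y)\qquad\text{for all }y.\tag{3.2}$$
For $|y|\ge2|\mu|$ this holds because $|y-\mu|/\sigma\ge2^{-j}|y|$. For the other $y$, the left side is bounded and $p(2^{-j}y)\ge p(2^{1-j}\mu)>0$.

Assume (b). Then $p>0$ everywhere, and (3.2) gives $p_\theta\le c'_\theta p_{\theta_0}$ for some constants $c'_\theta$.

We show that $Ef\ge0$ implies $f\ge0$ almost everywhere. The function $f$ is locally integrable. Let $\mu$ be one of its Lebesgue points, and let $\sigma\to0$ in
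$$(Ef)(\mu,\sigma)=\int f(\mu+z)\,\sigma^{-1}p(z/\sigma)\,dz .$$
The integral over $|z|\le y_0$ tends to $f(\mu)$, by the theorem on approximate identities with an integrable decreasing radial majorant (Stein and Weiss (1971), Theorem I.1.25). For $|z|>y_0$ and $\sigma\le1$ we have $\sigma^{-1}p(z/\sigma)\le p(z)$. The left side tends to $0$, since $yp(y)\to0$. By dominated convergence the rest of the integral tends to $0$. Hence $f(\mu)\ge0$.

It follows that every nonnegative member of $V$ lies in the closed cone
$$K=\{k\in\mathbb R^\Omega:0\le k(\theta)\le c'_\theta k(\theta_0)\text{ for all }\theta\}.$$
So $K$ induces the pointwise order on $V$. It has the compact base $\{k\in K:k(\theta_0)=1\}$. Theorems 2.7 and 2.5, applied with $X=\mathbb R^\Omega$, give (a).

Now suppose that (b) fails. For every $C\geq1$, the set $\{y:p(y)>Cp(2y)\}$ then has positive measure. For if it were null, then for each $y>0$ a suitable $y'\in(y/2,y)$ would give
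$$p(y)\le p(y')\le C^2p(4y')\le C^2p(2y).$$

Let $X=\mathbb R^\Omega$ with the pointwise order, and let $K_0=\{Ef:f\ge0\text{ bounded and measurable}\}$. Define
$$g_j(x)=2^jx(0,2^j)\quad(j\ge0),\qquad q_j=\max_{0\le i<j}|g_i|\quad(j\ge1).$$
Then $g_j(Ef)=\int f(y)p(2^{-j}y)\,dy$, so $q_j=g_{j-1}$ on $K_0$.

For $i,j\ge1$, let $f$ be a multiple of the indicator of $\{y:p(2^{-j}y)>i^2p(2^{1-j}y)\}$, scaled so that $g_j(Ef)=i$. Then $q_j(Ef)\le1/i$. Thus Lemma 2.6 applies, and it yields $u_n=Ef_n\in K_0$ with $u_n(0,2)=1/2$ and $u_n(\theta_0)<1/n$.

By (3.2), every $x\in\overline{K_0}$ satisfies $0\le x(\theta)\le c_\theta g_{j(\theta)}(x)$. Since all the $g_j$ vanish on $\bigcap C_N$, the sequence $\{u_n\}$ is escaping. Pass to a subsequence with $\sum u_n(\theta_0)<1/2$, and put
$$w=1-s\,[u_1-u_1(\theta_0)].$$
Then $w\in V$ and $w(\theta_0)=1$. We take $s$ so large that $w(0,2)<0$.

Let $S$ be the set (2.1). Apply Lemma 2.1, with $h$ the evaluation at $\theta_0$. It shows that $0$ is the only admissible point of $S$, and that $0$ improves on no other point. So $S$ has no minimal complete class.

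It remains to identify $S$ as a risk set. Each $r_n$ is the risk function of an action $a_n$ with bounded loss. Let $x\in S$ be nonzero. The partial sums of $\sum t_ju_j$ increase, and they are pointwise bounded by Lemma 2.1(i). Hence the series converges in $X$, and
$$x=t_1w-\sum_{j\ge1}t_ju_j=\sum_{n\ge1}(t_n-t_{n+1})\,r_n .$$
This is the risk of the rule that chooses $a_n$ with probability $t_n-t_{n+1}$ and $a_0$ with probability $1-t_1$. Its loss is integrable by monotone convergence. Conversely, the risk of any allowed rule is a pointwise limit of finite mixtures of the $r_n$. So $S$ is exactly the risk set, and in particular $S\subseteq V$. ∎

Thus statement (a) is true for the Cauchy family and for every Student family. It is false for the normal, logistic, double exponential and uniform families. In the Cauchy case the members of $V$ are harmonic in $(\mu,\sigma)$, and the bound used in the proof is the classical Harnack inequality. In the normal case the counterexample can be written down explicitly, even with known variance.

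**Example 3.6.** Let $Y$ be normal with mean $\mu\in\mathbb R$ and variance $1$. Let $\ell(a_0,y)=0$, and for $n\ge1$ let
$$\ell(a_n,y)=2+y-\sum_{j=1}^n2^{-j}\exp(jy-j^2/2).$$
The risk functions have the form (2.1), with $w(\mu)=2+\mu$ and $u_j(\mu)=2^{-j}\exp(j\mu)$. We have $u_j(1)\ge1$, and every $x\in C_N$ satisfies
$$0\le x(\mu)\le\exp(-N)\,x(\mu+1).$$
So $\{u_j\}$ is escaping.

As in the last proof, the randomized rules with finite risk have a pointwise closed risk set. Since $w(0)-\sum u_j(0)=1$, Lemma 2.1 shows that $a_0$ is the unique Bayes rule for the prior concentrated at $\mu=0$. It is the only admissible rule, and it is better than no other rule.
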